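# A Three-Halves Law for Spatio-Temporal Surveillance of Stationary Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary Gaussian signal emerges at an unknown time in $p$ sensors that observe temporally white Gaussian noise of known covariance. Suppose that a procedure which knows the law of the signal detects it with expected delay at most $D\ge4$ at average run length $e^L$. How long must a procedure wait if it knows nothing about the mean or the correlation? For large $L$ and delays below $e^{L/2}$, we show that the answer is, up to constant factors,
$$N=D+p\,\min\{D^2/L,\ D^{3/2}/L^{1/2}\}.$$
One polynomial-time procedure without tuning parameters attains this order with any prescribed probability for every such signal. It also attains it in expectation for weak signals, which have mean zero and spectral density below that of the noise. No procedure does better in the worst case when $pD/L$ exceeds a constant, and otherwise $N\asymp D$.

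For weak signals with Kronecker covariance and large $D/L$, we also find the order of the optimal delay. It is $D^{3/2}/L^{1/2}$ if the spatial factor is known, and $(p^{1/2}D^{3/2}+pD^{5/4})/L^{3/4}$ if both factors are unknown and $p\ge\sqrt L$. A bound on low-degree polynomials suggests that the last rate cannot be attained efficiently.

## 1 Introduction

A contaminant in a river or a flare on the sun produces sensor readings that are correlated in space and time. When the event is faint, this correlation may be the main evidence for it. Chen, Kim and Xie [11] modeled the signal covariance as a Kronecker product of parametric temporal and spatial factors and proposed the score statistic $\mathsf S^3\mathsf T$. They approximated its false alarm rate and showed numerically that using the correlation shortens the delay. The model, however, describes a signal that has not yet been seen. This raises two questions. How much of the gain survives without a model? And what is the Kronecker assumption itself worth?

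Existing theory fixes the signal or restricts its form. Asymptotic results let the run length grow for a fixed post-change law, and then not knowing the law costs nothing to first order [20, 18, 14]. Robust detection of Gaussian signals concerns error exponents over suitable sets of spectra [23, 6]. Minimax testing rates are known for smooth scalar spectra [13, 8] and for the covariance of independent vectors [9]. Recent online methods monitor the spatial covariance [21, 4].

The closest result is that of Arias-Castro, Bubeck, Lugosi and Verzelen [3]. For a scalar autoregression of order $h$ on a segment of length $n$, they find the squared separation $(L+\sqrt{hL})/n$, where $L$ is the logarithmic cost of the scan, provided in particular that $h=o(n^{1/4})$. Our question involves arbitrary dimension and memory, and even for $p=1$ it requires about $n^{2/3}$ lags.

We compare a procedure directly with an oracle that knows the law of the signal. This viewpoint is borrowed from competitive testing of discrete distributions [1], where an exponent $3/2$ also appears in an upper bound. The table gives the order of the optimal worst-case expected delay over weak signals whose oracle delay is at most $D$. It assumes that $L$ and $D/L$ are large, that $p\ge\sqrt L$, and that the delays are below $e^{L/2}$.

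| What is known about the correlation | Optimal delay |
|---|---|
| Kronecker form and the spatial factor | $D^{3/2}/L^{1/2}$ |
| Kronecker form only | $(p^{1/2}D^{3/2}+pD^{5/4})/L^{3/4}$ |
| Nothing | $pD^{3/2}/L^{1/2}$ |

The upper and lower bounds match up to absolute constants, and the lower bounds hold for all stopping rules. The last row is attained by a statistic built from singular values of Fourier coefficients. Its guarantee extends, with any prescribed probability, to all stationary Gaussian signals, including mean shifts, line spectra and long memory.

Section 2 formulates the problem. Section 3 introduces the statistic for offline detection. Section 4 gives the online procedure and the three-halves law. Section 5 treats Kronecker signals, and Section 6 concludes. Proofs are in the appendices.

## 2 Problem Formulation

We observe $y_1,y_2,\dots\in\mathbb R^p$, where
$$y_t=w_t\quad(t\le\nu),\qquad y_t=x_t+w_t\quad(t>\nu).$$
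The change-point $\nu\ge0$ is unknown, and $\nu=\infty$ means no change. The $w_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ known and nonsingular. The signal $(x_t)$ is a stationary Gaussian process with law $Q$, independent of the noise. After multiplying by $\Sigma^{-1/2}$, we assume $\Sigma=I$.

Let $V_n$ and $U_n$ be the covariance and second-moment matrices of the stacked vector $(x_1,\dots,x_n)$. We call $Q$ *weak* if it has mean zero and
$$\operatorname{Cov}(x_{t+j},x_t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\omega}f(\omega)\,d\omega,\qquad 0\preceq f(\omega)\preceq I .$$
Then $V_n\preceq I$ for all $n$. Let $\mathcal W$ be the class of weak signals. For a real nonzero matrix $\Lambda\succeq0$, let $\mathcal K_\Lambda\subset\mathcal W$ consist of the signals with $f(\omega)=f_0(\omega)\Lambda$ for a scalar function $f_0$. Put $\mathcal K=\bigcup_\Lambda\mathcal K_\Lambda$. These are the weak Kronecker signals of [11], with no parametric assumption on either factor.

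A stopping time $T\ge1$ is *feasible* if its average run length satisfies $\mathrm E_\infty T\ge A$. Put $L=\log A$. We use Lorden's expected detection delay and its quantile version:
$$\mathrm{EDD}_Q(T)=\sup_\nu\operatorname{ess\,sup}\mathrm E^Q_\nu[(T-\nu)^+\mid y_1,\dots,y_\nu],$$
$$\mathrm{DD}^\delta_Q(T)=\min\{n:\ \mathbb P_\nu^Q(T>\nu+n\mid y_1,\dots,y_\nu)\le\delta\ \text{ a.s. for all }\nu\}.$$
The *oracle delay* is $D(Q)=\inf_T\mathrm{EDD}_Q(T)$. For a class $\mathcal C$ and a positive integer $D$, define
$$\Delta(\mathcal C,D)=\inf_T\ \sup\{\mathrm{EDD}_Q(T):Q\in\mathcal C,\ D(Q)\le D\}.$$
Both infima are over feasible $T$.

We measure information by
$$K(V)=\operatorname{tr}\big[V^2(I+V)^{-1}\big],\qquad K_n=K(U_n).$$
On positive semidefinite matrices, $K$ is monotone, does not increase on passing to a principal submatrix, and satisfies $K(V/2)\ge K(V)/4$.

Throughout, $A$ exceeds a sufficiently large absolute constant. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants, $C_0$ is a fixed large absolute constant, and $C_\delta$ depends only on $\delta$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and put $\varphi(v)=\min\{v,\sqrt v\}$.

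## 3 A Singular Value Statistic for Offline Detection

Here we test $\mathsf H_0:y_t=w_t$ against $\mathsf H_1:y_t=x_t+w_t$ on a fixed window.

### 3.1 The statistic

If $V_n$ is known, the score statistic of [11] is the standardized form $y^\top V_ny$. Replacing $V_n$ by an estimate gives a quartic statistic, whose heavy tails are a problem at level $e^{-L}$. We use a Lipschitz function of the data instead.

Divide a window of $n=2hm$ observations into $m$ blocks of length $2h$. Within each block compute
$$\hat y_j=\frac1{\sqrt{2h}}\sum_{t=1}^{2h}e^{-i\omega_jt}y_t,\qquad \omega_j=\frac{(2j-1)\pi}{2h},\qquad j=1,\dots,h .$$
Collect the $m$ vectors at frequency $\omega_j$ in a matrix $Y_j=X_j+W_j\in\mathbb C^{p\times m}$, split into its signal and noise parts. By orthogonality, all entries of the $W_j$ are independent standard complex Gaussians.

Let $\sigma_1(Y),\dots,\sigma_p(Y)$ be the eigenvalues of $(YY^*)^{1/2}$, and define
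$$r_0=\sqrt{(m-p)_+},\qquad \Phi(Y)=\sum_{i=1}^p(\sigma_i(Y)-r_0)^2,\qquad R_{h,m}=\Big(\sum_{j=1}^h\Phi(Y_j)\Big)^{1/2}.$$
Thus $\Phi(Y)$ is the squared Bures–Wasserstein distance between $YY^*$ and $r_0^2I$. For $m\le p$, the statistic is the energy detector.

### 3.2 False alarms and power of the offline statistic

Let $\mu_{p,m}=\mathrm E\,\Phi(W_1)$. This is a one-dimensional integral against the eigenvalue density of a complex Wishart matrix, so it requires no simulation.

**Theorem 1 (Significance level and power).** *Let $\ell\ge1$, and reject $\mathsf H_0$ when*
$$R_{h,m}>\sqrt{h\mu_{p,m}}+\sqrt\ell. \tag{1}$$
*This test has size at most $e^{-\ell}$. For a stationary Gaussian signal with $K_h>0$, put*
$$m_h=1+\ell/K_h+p\,\varphi(h\ell/K_h^2).$$
*If $s\ge1$, $0<\varepsilon\le1/2$ and $m\ge Cs\varepsilon^{-4}m_h$, the miss probability is at most $e^{-s\ell}+\sqrt{e\varepsilon}$. If the signal is weak and $m\ge Csm_h$, it is at most $2e^{-s\ell}$.*

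The proof conditions on the whole signal path, which is why it needs no mixing assumption.

## 4 Online Change-Point Detection

From now on, $\ell=\log(4A)$. For each pair $h,m\in\{1,2,4,\dots\}$, cut time into consecutive windows of length $2hm$ and apply (1) at the end of each. Let $T^*$ be the first time at which one of these tests rejects.

A window of length $n$ costs $O(np(p+\log n))$ operations. Given the thresholds, the average cost per observation up to time $t$ is therefore $O(p(p+\log t)\log^2t)$.

### 4.1 False alarm rate and delay

**Theorem 2 (Run length and delay).** *The rule $T^*$ is feasible. For every stationary Gaussian $Q$ and every power of two $h$ with $K_h>0$,*
$$\mathrm{DD}_Q^\delta(T^*)\le C_\delta\,hm_h .$$
*If $Q$ is weak, then also $\mathrm{EDD}_Q(T^*)\le C\,hm_h$.*

### 4.2 The price of not knowing the correlation

**Theorem 3 (Three-halves law).** *Let $4\le D\le\sqrt A$ and*
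$$N=D+p\min\Big\{\frac{D^2}{L},\ \frac{D^{3/2}}{L^{1/2}}\Big\}.$$

*(i) Every stationary Gaussian $Q$ with $D(Q)\le D$ satisfies $\mathrm{DD}_Q^\delta(T^*)\le C_\delta N$. If $Q$ is weak, then also $\mathrm{EDD}_Q(T^*)\le CN$.*

*(ii) Suppose that $pD\ge C_0L$ and $N\le\sqrt A$. For every feasible $T$ there is a weak $Q$ with $D(Q)\le D$ for which both $\mathrm{EDD}_Q(T)$ and $\mathrm{DD}_Q^{1/2}(T)$ are at least $cN$. In particular, $\Delta(\mathcal W,D)\asymp N$.*

If $pD<C_0L$, then $N\asymp D$, so $T^*$ is within a constant factor of the oracle bound.

The exponent has a simple explanation. An oracle that succeeds in time $D$ must collect information of order $L$ from about $D$ frequencies. With $m$ blocks, this raises $R_{h,m}^2$ by order $mL$. The statistic has about $Dp^2$ degrees of freedom, so its null fluctuation at level $e^{-L}$ is of order $p\sqrt{DL}$. Equating the two gives $m\asymp p\sqrt{D/L}$.

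The lower bound cannot use the usual sign-symmetric perturbations, because an added signal can only raise the spectrum. For $D\ge L$, the hard signals occupy about $\sqrt{DL}$ of $D$ frequency bands, each with its own random spatial pattern.

This price is invisible in classical asymptotics. Fix a nonzero weak $Q$, and let $\iota=\sup_hK_h/h$ over powers of two. As $A\to\infty$, Theorem 2 gives $\mathrm{EDD}_Q(T^*)\lesssim L/\iota$, while Lemma 9 below gives $D(Q)\gtrsim L/\iota$.

## 5 Power Study for Kronecker Signals

### 5.1 Optimal delays

Define temporal and spatial factors, and their combination, by
$$\rho_T=\sqrt{D/L},\qquad \rho_S=\max\{1,\,p/\sqrt L\},\qquad \rho=\max\{\rho_T\sqrt{\rho_S},\ \rho_S\sqrt{\rho_T}\}.$$

**Theorem 4 (Value of the Kronecker structure).** *Let $D\ge C_0L$.*

*(i) If $D\rho_T\le\sqrt A$, then $\Delta(\mathcal K_\Lambda,D)\asymp D\rho_T$, uniformly in $p$ and $\Lambda$.*

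*(ii) If $D\rho\le\sqrt A$, then $\Delta(\mathcal K,D)\asymp D\rho$.*

Knowing the spatial factor thus removes the dimension from the problem. When both factors are unknown, the price is neither the sum nor the product of $\rho_T$ and $\rho_S$. It has the order of the geometric mean of the sum and the product.

The test for (ii) scans over low-rank spatial patterns and truncates along frequency. Truncated statistics come from sparse testing [12]. Scanning along one direction and truncating along the other is the device of Knight and Chhor [16] for the submatrix problem of [7]. Here the spatial basis is unknown, neither factor need be flat or sparse, and the frequencies are dependent after the change.

### 5.2 Polynomial statistics

The scan in Theorem 4(ii) takes exponential time. The next result concerns polynomials in the data, which include the two score statistics of [11] at any fixed parameter value.

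**Theorem 5 (Low-degree bound).** *Let $D\ge C_0L^2$. There is a prior on the signals $Q\in\mathcal K$ with $D(Q)\le D$ that has the following property. If*
$$n\le c\,\frac{pD^{3/2}}{d^2L},$$
*then every polynomial of degree at most $d$ in $n$ observations, with mean $0$ and variance $1$ under $\mathsf H_0$, has mean in $[-1,1]$ under the mixture alternative.*

When $d$ is polynomial in $L$, this sample size equals the model-free delay of Theorem 3 up to powers of $L$. Under the low-degree heuristic [17], efficient procedures therefore gain at most such factors from the Kronecker form alone. Theorem 5 is evidence for that statement, not a lower bound for all polynomial-time algorithms.

## 6 Conclusions

Without a correlation model, an oracle delay $D\ge L$ becomes $pD^{3/2}/L^{1/2}$ in the worst case, within the range of Theorem 3. One polynomial-time rule attains this order for all $D$ in that range at once. Theorem 4 determines how much of the loss the Kronecker assumption recovers for weak signals.

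Our constants are large and have not been optimized. For signals that are not weak, we bound quantiles of the delay and make no claim about its expectation. Sharp constants and an unknown noise covariance are left open.

## Appendix A: Proof of Theorem 1

We use two standard facts. First, a 1-Lipschitz function of independent standard complex Gaussians has variance at most $1/2$, and each one-sided deviation from its mean by $t$ has probability at most $e^{-t^2}$ [5]. Second, if $Z=\sum a_i(g_i^2-1)$ with $a_i\ge0$ and independent real standard Gaussians $g_i$, then by [19, Lemma 1],
$$\mathbb P(Z>2\|a\|_2\sqrt u+2\|a\|_\infty u)\le e^{-u},\qquad \mathbb P(Z<-2\|a\|_2\sqrt u)\le e^{-u}. \tag{2}$$

**Lemma 6.** *We have $\mu_{p,m}\le p\min\{p,m\}$. If $X$ is deterministic and $B=XX^*$ has eigenvalues $b_i$, then*
$$\mathrm E\,\Phi(X+W_1)-\mu_{p,m}\ \ge\ \sum_i\Big(\sqrt{r_0^2+b_i}-r_0\Big)^2\ \ge\ \frac m4K(B/m).$$

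*Proof.* The second inequality holds because each term is at least $b_i^2/(4(m+b_i))$. If $m\le p$, then $\Phi(Y)=\|Y\|_F^2$ and the other claims are immediate.

Let $m>p$, put $G=W_1W_1^*$, and let $\lambda$ be a uniformly chosen eigenvalue of $G$. The complex Wishart identity $\mathrm EG^{-1}=I/(m-p)$ gives $\mathrm E\lambda^{-1}=r_0^{-2}$. Jensen's inequality in the variable $1/\lambda$ then gives
$$\mathrm E\sqrt\lambda\ge r_0,\qquad \mathrm E(\lambda+v)^{-1}\le(r_0^2+v)^{-1}\quad(v>0).$$
Since
$$\Phi(Y)=\|Y\|_F^2-2r_0\operatorname{tr}(YY^*)^{1/2}+pr_0^2, \tag{3}$$
we get $\mu_{p,m}\le p(m-r_0^2)=p^2$.

The matrices $(X\pm W_1)(X\pm W_1)^*$ have the same law, and their average is $G+B$. By concavity, the expected trace of their square root is at most $\mathrm E\operatorname{tr}(G+B)^{1/2}$. The identity $\sqrt a=\frac1{2\pi}\int_0^\infty\log(1+a/v)\,v^{-1/2}dv$ yields
$$\operatorname{tr}(G+B)^{1/2}-\operatorname{tr}G^{1/2}=\frac1{2\pi}\int_0^\infty\log\det\big(I+B^{1/2}(G+vI)^{-1}B^{1/2}\big)\frac{dv}{\sqrt v}.$$
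By unitary invariance, $\mathrm E(G+vI)^{-1}\preceq(r_0^2+v)^{-1}I$. Since $\log\det$ is concave and monotone, the expectation of the right side is at most $\sum_i(\sqrt{r_0^2+b_i}-r_0)$. By (3), the increase in the mean of $\Phi$ is at least
$$\sum_i\Big[b_i-2r_0\Big(\sqrt{r_0^2+b_i}-r_0\Big)\Big]=\sum_i\Big(\sqrt{r_0^2+b_i}-r_0\Big)^2.\qquad\square$$

**Lemma 7.** *Let $F_j=\mathrm E[X_jX_j^*]/m$. Then $\sum_{j=1}^hK(F_j)\ge K_h/8$.*

*Proof.* Let $\mathcal S(x_1,\dots,x_{2h})=(x_2,\dots,x_{2h},-x_1)$, and put
$$\bar U=\frac1{2h}\sum_{a=0}^{2h-1}\mathcal S^aU_{2h}\mathcal S^{-a}.$$
The Fourier vectors at the frequencies $\omega_1,\dots,\omega_{2h}$ diagonalize $\mathcal S$, with distinct eigenvalues $e^{i\omega_j}$. In this basis, $\bar U$ is block diagonal. Its blocks are $F_1,\dots,F_h$ and their complex conjugates, so $K(\bar U)=2\sum_{j\le h}K(F_j)$.

For $0\le a\le h$, the first $h$ entries of $\mathcal S^ax$ are $x_{a+1},\dots,x_{a+h}$. By stationarity, the leading $hp\times hp$ corner of $\bar U$ dominates $U_h/2$. Hence $K(\bar U)\ge K_h/4$. $\square$

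**Step 1: size.** Singular values are 1-Lipschitz from the Frobenius norm to the Euclidean norm, so $R=R_{h,m}$ is a 1-Lipschitz function of $(Y_j)$. Under $\mathsf H_0$, $\mathrm ER\le\sqrt{h\mu_{p,m}}$. Concentration gives the size bound.

**Step 2: conditioning on the signal.** Put $\Gamma=\frac m4\sum_jK(X_jX_j^*/m)$. Lemma 6 and the variance bound give $(\mathrm E[R\mid x])^2\ge h\mu_{p,m}+\Gamma-1/2$. Therefore, if
$$\Gamma\ge5s\ell+4\sqrt{s\ell h\mu_{p,m}}, \tag{4}$$
then $\mathrm E[R\mid x]\ge\sqrt{h\mu_{p,m}}+2\sqrt{s\ell}$, and the conditional miss probability is at most $e^{-s\ell}$.

**Step 3: a lower bound for $\Gamma$.** We have $b^2/(1+b)\ge\theta b-\theta^2$ for $b\ge0$ and $0\le\theta\le1$. Applying this in an eigenbasis of $B\succeq0$ gives
$$K(B)\ge\operatorname{tr}(MB)-\|M\|_F^2\qquad(0\preceq M\preceq I). \tag{5}$$
Define
$$M_j=F_j(I+F_j)^{-1},\qquad J=\sum_jK(F_j),\qquad Z=\frac1m\sum_j\operatorname{tr}(M_jX_jX_j^*).$$
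Then $\mathrm EZ=J$ and $\sum_j\|M_j\|_F^2\le J$. On the event $Z\ge\varepsilon J$, inequality (5) with $M=\varepsilon M_j/2$ and Lemma 7 give
$$\Gamma\ge\varepsilon^2mJ/16\ge\varepsilon^2mK_h/128 .$$
The assumption on $m$ gives $\varepsilon^2mK_h\ge Cs\ell$. Depending on the branch of $\varphi$, it also gives $\varepsilon^2mK_h\ge Csp\sqrt{h\ell}$ or $(\varepsilon^2mK_h)^2\ge Cs\ell hpm$. Since $\mu_{p,m}\le p\min\{p,m\}$, (4) holds in both cases.

**Step 4: the probability that $Z<\varepsilon J$.** As the squared norm of a Gaussian vector, $Z$ has the form $\sum_i(a_i+\sqrt{\lambda_i}g_i)^2$. Using $e^{-v/2}\le(1+v)^{-1/2}$,
$$\mathrm Ee^{-\theta Z}=\prod_i\frac{\exp\{-\theta a_i^2/(1+2\theta\lambda_i)\}}{\sqrt{1+2\theta\lambda_i}}\le\prod_i\big(1+2\theta(\lambda_i+a_i^2)\big)^{-1/2}\le(1+2\theta J)^{-1/2}.$$
Taking $\theta=1/(2\varepsilon J)$ gives $\mathbb P(Z<\varepsilon J)\le\sqrt{e\varepsilon}$.

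For a weak signal, all $a_i=0$. Also $\lambda_i\le1/(2m)$, because $Z\le\|x\|_2^2/(2m)$ by Parseval's identity and $V_n\preceq I$. Thus $\sum\lambda_i^2\le J/(2m)$, and (2) gives $\mathbb P(Z<J/2)\le e^{-mJ/8}\le e^{-s\ell}$. Take $\varepsilon=1/2$. $\square$

## Appendix B: Proofs of Theorems 2 and 3(i)

*Proof of Theorem 2.* At most $\sum_{h,m}t/(2hm)\le2t$ tests are completed by time $t$. Hence $\mathbb P_\infty(T^*\le t)\le t/(2A)$, and
$$\mathrm E_\infty T^*\ge\sum_{t\ge0}\big(1-t/(2A)\big)_+\ge A.$$
For each $(h,m)$, a window lying entirely after $\nu$ ends by time $\nu+4hm$. Its data are independent of $y_1,\dots,y_\nu$. Let $m$ be the least power of two allowed by Theorem 1. The choices $\varepsilon=\delta^2/(4e)$ and $s=1+\log(2/\delta)$ give the quantile bound.

For weak $Q$, the same argument gives
$$\mathbb P_\nu^Q(T^*-\nu>Cshm_h\mid y_1,\dots,y_\nu)\le2e^{-s\ell},\qquad s=1,2,\dots$$
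Summing over $s$ bounds the expected delay. $\square$

The next lemma converts stopping rules into tests and back. Part (a) follows Lai [18].

**Lemma 8.** *(a) For feasible $T$ and $n\ge1$, there exist $\nu$ and a randomized test on $n$ observations, of size at most $2n/A$, whose power against each $Q$ is $\mathbb P_\nu^Q(T\le\nu+n\mid T>\nu)$.*

*(b) A test on $n$ observations of size at most $e^{-\ell}$ yields a feasible $T$ such that $\mathrm{EDD}_Q(T)\le2n+1$ for every $Q$ that the test misses with probability at most $e^{-\ell}$.*

*Proof.* (a) Some $\nu$ with $\mathbb P_\infty(T>\nu)>0$ satisfies $\mathbb P_\infty(T\le\nu+n\mid T>\nu)\le2n/A$. Otherwise $\mathbb P_\infty(T>in)\le(1-2n/A)^i$ for all $i$, which forces $\mathrm E_\infty T\le A/2$. Simulate $\nu$ noise observations conditionally on $T>\nu$, append the $n$ data, and reject if $T\le\nu+n$.

(b) Apply the test to consecutive windows. Stop at the first rejection or at time $\lceil2A\rceil$, whichever comes first. Then $\mathbb P_\infty(T>t)\ge1/2$ for $t<2A$, so $T$ is feasible. Its expected delay is at most $2n+\lceil2A\rceil e^{-\ell}\le2n+1$. $\square$

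**Lemma 9.** *If $D(Q)\le D\le\sqrt A$, then $K_{4D}\ge L/8$.*

*Proof.* Take a feasible $T$ with $\mathrm{EDD}_Q(T)\le2D$, and let $n=4D$. Lemma 8(a) and Markov's inequality give a test of size at most $8D/A$ and power at least $1/2$. By data processing, the Kullback–Leibler divergence of $\mathsf H_1$ from $\mathsf H_0$ is at least $\frac12\log\frac{A}{8D}-\log2\ge L/4-2$.

Let $\bar x$ be the stacked mean, so that $U_n=V_n+\bar x\bar x^\top$. Since $\log(1+b)\ge b/(1+b)$, the divergence is
$$\tfrac12\operatorname{tr}[V_n-\log(I+V_n)]+\tfrac12\|\bar x\|_2^2\le\tfrac12K(V_n)+\tfrac12\big[K(\bar x\bar x^\top)+1\big]\le K_n+\tfrac12 .$$
The claim follows for large $L$. $\square$

*Proof of Theorem 3(i).* Let $h$ be the power of two in $[4D,8D)$. Then $K_h\ge L/8$, so $hm_h\lesssim D[1+p\varphi(D/L)]=N$. Apply Theorem 2. $\square$

## Appendix C: Proofs of the lower bounds

**Step 1: signals that are easy for the oracle.** For $j=1,\dots,D$, let the $j$th band be $\{(j-1)\pi/D\le|\omega|<j\pi/D\}$. A *band signal* has mean zero and $f(\omega)=H_j$ on the $j$th band, where $H_j$ is real and $0\preceq H_j\preceq I/2$. It is weak, and
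$$V_n=\sum_j\Pi_j\otimes H_j,$$
where $\Pi_j\succeq0$ is the $n\times n$ Toeplitz matrix whose symbol is the indicator of the band.

In this appendix, $m=n/D$ need not be an integer. We have $\sum_j\Pi_j=I$ and $\operatorname{tr}\Pi_j=m$. The numbers $c_{ij}=\operatorname{tr}(\Pi_i\Pi_j)$ are therefore nonnegative and symmetric, with row sums $m$. For two band signals,
$$\operatorname{tr}(V_nV_n')=\sum_{i,j}c_{ij}\operatorname{tr}(H_iH_j'). \tag{6}$$
Put $C_1=2^{17}$, and take $C_0\ge(8C_1)^2$.

**Lemma 10.** *If $D\ge4$ and $\sum_j\|H_j\|_F^2\ge C_1L$, then $D(Q)\le D$.*

*Proof.* Take $n=\lfloor D/4\rfloor\ge D/8$. Let $\omega_0$ be the center of the positive half of band $j$. On that half, $|\sum_{t\le n}e^{i(\omega-\omega_0)t}|^2\ge n^2/2$. Testing $\Pi_j$ on the unit vector $(e^{i\omega_0t}/\sqrt n)_t$ gives $\|\Pi_j\|\ge n/(4D)\ge1/32$. So $c_{jj}\ge2^{-10}$, and (6) gives $v:=\operatorname{tr}V_n^2\ge49\ell$.

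Reject when $y^\top V_ny>\operatorname{tr}V_n+2\sqrt{v\ell}+2\ell$. By (2), the size is at most $e^{-\ell}$. Under $\mathsf H_1$, the form has mean $\operatorname{tr}V_n+v$, and its coefficient vector has norm at most $2\sqrt v$. Since $v>6\sqrt{v\ell}+2\ell$, the miss probability is at most $e^{-\ell}$. Lemma 8(b) gives $D(Q)\le2n+1\le D$. $\square$

**Step 2: the second moment method** (see [15]). A prime denotes an independent copy.

**Lemma 11.** *Consider a random band signal and an event $\mathcal G$ of probability at least $1/2$. Suppose that $n\le\sqrt A$ and*
$$\mathrm E\big[1_{\mathcal G}1_{\mathcal G'}\exp\operatorname{tr}(V_nV_n')\big]\le A^{1/4}. \tag{7}$$
*Then for every feasible $T$, some signal in $\mathcal G$ has $\mathrm{DD}_Q^{1/2}(T)\ge n+1$ and $\mathrm{EDD}_Q(T)\ge\frac34(n+1)$.*

*Proof.* The case $n=0$ is trivial. Let $\mathcal L_V$ be the density of $\mathcal N(0,I+V)$ relative to $\mathcal N(0,I)$. For $0\preceq V,V'\preceq I/2$, Gaussian integration gives
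$$\mathrm E_{\mathsf H_0}[\mathcal L_V\mathcal L_{V'}]=\det(I-VV')^{-1/2}\le\exp\operatorname{tr}(VV'), \tag{8}$$
since the eigenvalues of $VV'$ lie in $[0,1/4]$. The mixture conditioned on $\mathcal G$ thus has a likelihood ratio with second moment at most $4A^{1/4}$. By Cauchy–Schwarz, the test of Lemma 8(a) has average power at most $(4A^{1/4}\cdot2n/A)^{1/2}\le1/4$. Hence some $Q$ in $\mathcal G$ has $\mathbb P^Q_\nu(T>\nu+n\mid T>\nu)\ge3/4$. $\square$

**Step 3: the priors.** Let $\xi_j$ be independent Bernoulli$(\alpha)$ variables. Let $P_j$ be uniformly distributed rank-$r$ projections of $\mathbb R^p$, independent of $\xi$. Set
$$H_j=a\xi_jP_j,\qquad k=\alpha D,\qquad a^2=\frac{2C_1L}{kr},\qquad \mathcal G=\Big\{\frac k2\le\sum_j\xi_j\le2k\Big\}. \tag{9}$$
Every choice below has $kr\ge8C_1L$, so $a\le1/2$. It also has $\alpha=1$ or $k\ge8$, so $\mathbb P(\mathcal G)\ge1/2$ by Chebyshev's inequality. On $\mathcal G$, Lemma 10 gives $D(Q)\le D$. It remains to verify (7).

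For a uniform rank-$r$ projection $P$, we claim that
$$\mathrm E\exp\operatorname{tr}(BP)\le\exp(6r\operatorname{tr}B/p)\qquad(0\preceq B\preceq pI/12). \tag{10}$$
We use the comparison argument of [22]. Write a real standard Gaussian $p\times r$ matrix as $G=O(G^\top G)^{1/2}$. The two factors are independent, and $OO^\top$ has the law of $P$. Thus $\mathrm E[G\mid O]=(\mathrm E\sqrt\lambda)\,O$, where $\lambda$ is a uniformly chosen eigenvalue of $G^\top G$. Hölder's inequality gives
$$(\mathrm E\sqrt\lambda)^2\ge\frac{(\mathrm E\lambda)^3}{\mathrm E\lambda^2}=\frac{p^2}{p+r+1}\ge\frac p3.$$
By Jensen's inequality, the left side of (10) is at most
$$\mathrm E\exp\{3\operatorname{tr}(G^\top BG)/p\}=\det(I-6B/p)^{-r/2},$$
which proves (10).

We also need the frequency overlap $\Xi=m^{-1}\sum_{i,j}c_{ij}\xi_i\xi_j'$. Given $\xi'$, the coefficients of the $\xi_i$ lie in $[0,1]$ and sum to $\sum_j\xi_j'$. Hence
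$$\mathrm Ee^{\theta\Xi}\le\mathrm E\exp\Big(2\alpha\theta\sum_j\xi_j'\Big)\le e^{8\theta\alpha k}\qquad(0\le\theta\le1). \tag{11}$$

**Step 4: proof of Theorem 3(ii).** Take the $P_j$ independent, with
$$\alpha=\min\{1,\sqrt{L/D}\},\qquad r=\lceil8C_1L/k\rceil .$$
Then $pk/L=p\varphi(D/L)\ge\sqrt{C_0}$. It follows that $r\le p$ and $N\asymp pD\varphi(D/L)$. Let $m\le cp\varphi(D/L)$, and put
$$\eta=\frac{a^2mr^2}{p}=\frac{2C_1Lmr}{kp},\qquad B_i=a^2\sum_jc_{ij}\xi_j'P_j' .$$
Then $\operatorname{tr}(V_nV_n')=\sum_i\xi_i\operatorname{tr}(B_iP_i)$, and
$$\|B_i\|\le a^2m,\qquad \frac rp\operatorname{tr}B_i\le\eta,\qquad \frac rp\sum_i\operatorname{tr}B_i=\eta\sum_j\xi_j'.$$

If $D\ge L$, then $r\le8C_1$. For small $c$ we have $\eta\le1/96$ and $\|B_i\|\le\eta p$. Integrate the unprimed variables using (10) and $e^v-1\le2v$ on $[0,1]$, and then integrate $\xi'$. This gives
$$\mathrm Ee^{\operatorname{tr}(V_nV_n')}\le\mathrm E\exp\Big(12\alpha\eta\sum_j\xi_j'\Big)\le e^{24\eta\alpha^2D}\le e^{L/4}.$$

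If $D<L$, then $\alpha=1$, $r\asymp L/D$ and $\|B_i\|\le cp$. Inequality (10) bounds the same expectation by $e^{6\eta D}=e^{12C_1Lmr/p}\le e^{L/4}$.

In both cases, Lemma 11 applies with $n=\lfloor cN\rfloor$ for small enough $c$. $\square$

**Step 5: the lower bound in Theorem 4(i).** Normalize $\|\Lambda\|_F=1$. In (9), take $r=1$ and $\alpha=1/\rho_T$, and replace every $P_j$ by $\Lambda$. Then $\alpha k=L$ and $\operatorname{tr}(V_nV_n')=2C_1m\Xi/\rho_T$. By (11), condition (7) holds for $m\le c\rho_T$. $\square$

**Step 6: the lower bound in Theorem 4(ii).** If $p<\sqrt L$, then $\rho=\rho_T$ and Step 5 applies. Otherwise, take all $P_j$ equal to one uniform projection $P$. With $\sigma=2C_1mL$,
$$\operatorname{tr}(V_nV_n')=\frac{\sigma}{kr}\,\Xi\operatorname{tr}(PP'). \tag{12}$$
We can integrate in either order.

- Suppose that $\sigma\le c\min\{k,rp/\alpha\}$. Since $\operatorname{tr}(PP')\le r$, (11) bounds the conditional exponential moment by $\exp\{8\sigma\alpha\operatorname{tr}(PP')/r\}$. Then (10) applies.
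- Suppose that $\sigma\le c\min\{rp,kp/r\}$. On $\mathcal G$ we have $\Xi\le2k$, so (10) bounds the conditional exponential moment by $\exp\{6\sigma r\Xi/(kp)\}$. Then (11) applies.

In either case, the left side of (7) is at most $\exp(48\sigma\alpha r/p)$. So (7) holds if in addition $\sigma\le cLp/(\alpha r)$.

If $\rho_T\ge\rho_S$, take $\alpha=\sqrt{\rho_S}/\rho_T$ and $r=\lceil\sqrt L\rceil$. Then $k$, $rp/\alpha$ and $Lp/(\alpha r)$ all have order $\rho L$.

If $\rho_T<\rho_S$, take $\alpha=1/\rho_T$ and $r=\lceil\sqrt{L\rho_T}\rceil$. Then $rp$, $kp/r$ and $Lp/(\alpha r)$ all have order $\rho L$.

Both choices have $\alpha\le1$, $r\le p$ and $k\ge L\rho_T\ge8C_1L$. Hence (7) holds for $m\le c\rho$. $\square$

## Appendix D: Proofs of the upper bounds in Theorem 4

Take $h=4D$, and form the $Y_j$ as in Section 3. Let $Q\in\mathcal K_\Lambda$ with $\|\Lambda\|_F=1$ and $D(Q)\le D$. Then $F_j=f_j\Lambda$ with $0\le f_j\le1/\|\Lambda\|$. Put
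$$S=m\sum_jf_j^2,\qquad k=\frac{(\sum_jf_j)^2}{\sum_jf_j^2}\le h,\qquad \Psi(u)=\min\Big\{\frac{hu}k,\ k\log\Big(e+\frac{hu}{k^2}\Big)\Big\}.$$
Here $k$ is the effective number of active frequencies. Lemmas 7 and 9 give $S\ge mL/64$. Considering $k\ge\sqrt{hu}$ and $k<\sqrt{hu}$ separately shows that $\Psi(u)\le2\sqrt{hu}$.

**Lemma 12.** *Let $M\succeq0$ be real with $\|M\|_F=1$, and let $u\ge\ell$. There is a test, depending only on $(M,h,m,u)$, of size at most $e^{-u}$. Its miss probability is at most $e^{-u}$ whenever $\|M\|\le2\|\Lambda\|$ and*
$$S_M:=S\,[\operatorname{tr}(M\Lambda)]^2\ge C[u+\Psi(u)]. \tag{13}$$

*Proof.* We construct $h+1$ tests of size at most $e^{-u}$, one of which has miss probability at most $2e^{-u}$. Since $h+1\le e^u$, running them all with $2u$ in place of $u$ proves the lemma.

Put
$$z_j=\frac{\operatorname{tr}(MY_jY_j^*)-m\operatorname{tr}M}{\sqrt m},\qquad\beta=\frac{\sqrt m}{2\|M\|}.$$
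Under $\mathsf H_0$, the $z_j$ are i.i.d. with variance one. The gamma moment generating function gives $\mathrm Ee^{\theta z_j}\le e^{\theta^2}$ for $0\le\theta\le\beta$.

Under $\mathsf H_1$, the means are $s_j=\sqrt mf_j\operatorname{tr}(M\Lambda)\in[0,4\beta]$. They satisfy $\|s\|_2^2=S_M$ and $\|s\|_1^2=kS_M$. For weights $g_j\ge0$, we have $\sum g_jz_j=y^\top\Omega y-\operatorname{tr}\Omega$ with $\Omega\succeq0$ and $2\|\Omega\|_F^2=\|g\|_2^2$. The covariance of $y$ is at most $2I$, so (2) gives
$$\mathbb P\Big(\sum g_jz_j<\sum g_js_j-3\|g\|_2\sqrt u\Big)\le e^{-u}. \tag{14}$$

*The linear test.* Reject if $\sum z_j>2\sqrt{hu}+u/\beta$. Chernoff's bound with $\theta=\min\{\sqrt{u/h},\beta\}$ controls the size. The mean under $\mathsf H_1$ equals $\sqrt{kS_M}$ and is at least $S_M/(4\beta)$. By (14), this test succeeds when $S_M\ge C(u+hu/k)$.

*The truncated tests.* Let $\psi(v)=\max_{0\le g\le\beta}(gv-g^2)$. This function is convex and nondecreasing, and it vanishes for $v\le0$. It is therefore superadditive on $[0,\infty)$. For $\tau\in\{1,\dots,h\}$, put $q=e^{-\psi(\tau)}$. Chernoff's bound and superadditivity give
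$$\mathbb P_{\mathsf H_0}(\psi(z_j-\tau)>v)\le qe^{-v}\qquad(v\ge0).$$
Thus the $i$th null moment of $\psi(z_j-\tau)$ is at most $q\,i!$. Let $\chi=2\sqrt{hqu}+u$. By Bernstein's inequality [5, Theorem 2.10], for a sum of at most $h$ of these variables, each one-sided deviation beyond $\chi$ has null probability at most $e^{-u}$. Test $\tau$ rejects if $\sum_j\psi(z_j-\tau)$ exceeds its null mean by more than $\chi$.

Suppose that $S_M\ge C[u+k\log(e+hu/k^2)]$. Let $\zeta=S_M/\|s\|_1=\sqrt{S_M/k}$, so that $4\le\zeta\le4\beta$. Choose $\tau=\min\{\lfloor\zeta/4\rfloor,h\}$, for which $\psi(\tau)=\tau^2/4$. If $\tau=h$, then $hq\le1$. Otherwise $q\le e^{-S_M/(256k)}\le k^2/(hu)$. In both cases $\chi\le2k+3u$.

The set $\mathcal J=\{j:s_j\ge\zeta/2\}$ satisfies $|\mathcal J|\le2k$ and $\sum_{\mathcal J}s_j^2\ge S_M/2$. On it, $\tau\le s_j/2$. Taking $g_j=s_j/4\le\beta$ in the definition of $\psi$ and using (14), we get
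$$\sum_{j\in\mathcal J}\psi(z_j-\tau)\ge S_M/32-\sqrt{S_Mu}$$
with probability at least $1-e^{-u}$.

The sum over $j\notin\mathcal J$ is an even convex function of the data. By Anderson's inequality [2], shifting a centered Gaussian vector can only increase such a function stochastically. Conditioning on the signal, we see that this sum is at least its null mean minus $\chi$ with probability at least $1-e^{-u}$.

The null mean of the sum over $\mathcal J$ is at most $2k$. So test $\tau$ rejects on the intersection of the two events, because $S_M/32-\sqrt{S_Mu}>2k+2\chi$ for large $C$. $\square$

**Known spatial factor.** Take $M=\Lambda$, $u=\ell$ and $m=\lceil C\rho_T\rceil$. Then (13) holds, and Lemma 8(b) gives $\Delta(\mathcal K_\Lambda,D)\lesssim D\rho_T$. $\square$

**Unknown spatial factor.** Take $m=\lceil64B_0\rho\rceil$ with a large constant $B_0$, so that $S\ge B_0\rho L$.

*Step 1: the tests.* The real $p\times p$ matrices of rank at most $r$ and Frobenius norm one are covered by $72^{(2p+1)r}\le e^{13pr}$ closed Frobenius balls of radius $1/8$ [10, Lemma 3.1]. In each ball that contains positive semidefinite matrices of this kind, choose one of least operator norm.

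For $r=1,\dots,p$, run the test of Lemma 12 for each chosen matrix with $u=2\ell+14pr$. Run it also for $M=I/\sqrt p$ with $u=2\ell$. The total size is at most $e^{-\ell}$.

*Step 2: two candidate matrices.* Let $r=\min\{p,\lceil2(\operatorname{tr}\Lambda)^2\rceil\}$. The squared eigenvalues of $\Lambda$ after the $r$th sum to at most $1/2$. Its normalized rank-$r$ truncation $M_0$ therefore has $\operatorname{tr}(M_0\Lambda)\ge2^{-1/2}$ and $\|M_0\|\le\sqrt2\|\Lambda\|$.

Some chosen $M$ satisfies $\|M-M_0\|_F\le1/4$ and $\|M\|\le\|M_0\|$, and it has $S_M\ge S/9$. The matrix $M=I/\sqrt p$ has $\|M\|\le\|\Lambda\|$ and $S_M\ge Sr/(3p)$.

*Step 3: one candidate satisfies (13).* Suppose that neither does. With $u=L+rp$, we then have
$$Sr/p\lesssim\min\{Lh/k,\ L\rho_T\}, \tag{15}$$
$$S\lesssim u+\Psi(u), \tag{16}$$
with constants independent of $B_0$. Recall that $p^2\le L\rho_S^2$ and $h=4L\rho_T^2$. By (15),
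$$rp\lesssim L^2\rho_S^2\rho_T/S\le S/B_0^2 .$$
Also $L\le S/B_0$. For large $B_0$, (16) therefore gives $S\lesssim\Psi(u)$.

The first branch of $\Psi$, together with (15), gives
$$Sk/h\lesssim\min\{L+rp,\ Lp/r\}\le L+p\sqrt L\le2L\rho_S .$$
Hence $\gamma:=S/k$ satisfies $\gamma\gtrsim S^2/(hL\rho_S)\gtrsim B_0^2$. Next, (15) gives $rp\lesssim p^2Lh/(Sk)$. Using $\rho^4\ge\rho_S^2\rho_T^4$, we obtain
$$\frac{hu}{k^2}\lesssim\gamma^2\,\frac{hL}{S^2}+\gamma^3\,\frac{p^2Lh^2}{S^4}\lesssim\gamma^3 .$$
The second branch of $\Psi$ now gives $\gamma\lesssim\log(e+C\gamma^3)$. This contradicts $\gamma\gtrsim B_0^2$ when $B_0$ is large.

So the combined test misses with probability at most $e^{-\ell}$, and Lemma 8(b) gives $\Delta(\mathcal K,D)\lesssim D\rho$. $\square$

## Appendix E: Proof of Theorem 5

Use the prior (9) conditioned on $\mathcal G$, with a common projection $P$, $r=1$ and $\alpha=D^{-1/2}$. Then $k=\sqrt D\ge8C_1L$ and $\alpha k=1$. All its signals lie in $\mathcal K$ and have $D(Q)\le D$.

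Let $\mathcal L_V^{(i)}$ be the Hermite component of $\mathcal L_V$ of degree $i$. The odd components vanish. The Ornstein–Uhlenbeck operator with correlation $\sqrt\theta$ maps $\mathcal L_V$ to $\mathcal L_{\theta V}$ and multiplies $\mathcal L_V^{(2i)}$ by $\theta^i$. By (8), $\mathrm E_{\mathsf H_0}[\mathcal L_V^{(2i)}\mathcal L_{V'}^{(2i)}]$ is the coefficient of $\theta^i$ in $\det(I-\theta VV')^{-1/2}$. Since $VV'$ has nonnegative eigenvalues, this coefficient lies between $0$ and $[\operatorname{tr}(VV')]^i$.

Inequalities (11) and (10) give $\mathrm Ee^{\Xi}\le e^8$ and $\mathrm Ee^{p\operatorname{tr}(PP')/12}\le e^{1/2}$. By (12) and independence,
$$\mathrm E[\operatorname{tr}(V_nV_n')]^i\le e^9(i!)^2\Big(\frac{12\sigma}{p\sqrt D}\Big)^i,\qquad\sigma=\frac{2C_1nL}D .$$
By Cauchy–Schwarz, the squared mixture mean of a standardized polynomial of degree at most $d$ is at most
$$4\sum_{1\le i\le d/2}\mathrm E[\operatorname{tr}(V_nV_n')]^i\le4e^9\sum_{i\ge1}\Big(\frac{24C_1d^2Ln}{pD^{3/2}}\Big)^i .$$
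This is at most one when $n\le cpD^{3/2}/(d^2L)$. $\square$
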